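# A SUBGRADIENT HALF-SPACE METHOD FOR LIPSCHITZ PSEUDO-MONOTONE VARIATIONAL INEQUALITIES WITH A SLATER CONSTRAINT IN SMOOTH $p$-UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities in a smooth $p$-uniformly convex Banach space. The mapping is pseudo-monotone and Lipschitz continuous on the whole space, a solution exists, and the feasible set is cut out by a nonsmooth convex constraint satisfying Slater's condition. Our method accesses this constraint only through values and subgradients. It needs neither the Lipschitz constant nor weak continuity of the duality mapping. It finds an $\varepsilon$-feasible point with strong (Stampacchia) residual $\varepsilon$ in $O(\varepsilon^{-p})$ oracle calls, with no logarithmic factor. This order is optimal for deterministic methods in every smooth infinite-dimensional 2-uniformly convex space, and in $\ell_p$ and $L_p[0,1]$ for $p\ge2$. If the bound may be multiplied by an arbitrarily slowly growing factor, the outputs also converge strongly to a solution.

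**Keywords.** Variational inequality problem; Pseudo-monotone mapping; Subgradient method; Oracle complexity; Banach space.

## 1. INTRODUCTION

Consider a real Banach space $E$, its dual $E^*$, a closed convex set $C\subset E$ and a mapping $A:E\to E^*$. We write $\langle x,f\rangle=f(x)$. The *variational inequality problem* (VIP) asks for $z\in C$ with
$$\langle x-z,Az\rangle\ge0,\quad\forall x\in C,\tag{1.1}$$
and $VI(C,A)$ stands for the set of such points.

Korpelevich's extragradient method [1] spends two values of $A$ and two projections onto $C$ on each step. Popov [2] saved one value of $A$. Censor, Gibali and Reich [3] replaced one projection by a projection onto a half-space, and Malitsky and Semenov [4] made both savings at once. Sunthrayuth, Rehman and Kumam [5] carried this scheme over to Banach spaces:
$$\begin{cases}x_{n+1}=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n),\\ y_{n+1}=\Pi_CJ^{-1}(Jx_{n+1}-\lambda_{n+1}Ay_n).\end{cases}\tag{1.2}$$
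Here $J$ is the normalized duality mapping, $\Pi$ is the generalized projection, $T_n\supset C$ is a half-space, and $\lambda_n$ is chosen without the Lipschitz constant. Their Theorem 3.5 asserts weak convergence for solvable problems with $A$ pseudo-monotone and Lipschitz continuous on $E$. It requires $E$ to be 2-uniformly convex and uniformly smooth, and $J$ to be weakly sequentially continuous. The last condition fails in $\ell_p$ and $L_p[0,1]$ for all $p\ne2$. Strongly convergent two-call schemes in Banach spaces appear in [6, 7]. All these methods project onto $C$.

That projection is expensive when $C$ is given by a convex inequality $g(x)\le0$. In finite dimensions, Fukushima [8] and Konnov [9] obtained convergent methods that use subgradients of $g$ instead. Díaz Millán [10] proved strong convergence and a Minty gap bound in Hilbert spaces under an oracle condition. Complexity bounds for monotone problems with functional constraints are given in [11, 12, 13, 14]. For nonsmooth $g$, the order $\varepsilon^{-2}$ is obtained in [11] for the weak gap $\sup_{z\in C}\langle w-z,Az\rangle$. Anagnostides, Farina, Sandholm and Zhang [15] compute strong solutions of non-monotone problems under the Minty condition from a separation oracle, at a cost that grows with the dimension. Ji, Lan and Zhu [16] compute strong solutions of monotone problems by accumulative regularization.

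We keep the assumptions of [5] on $A$ and take $C=\{x\in X:g(x)\le0\}$. Here $X$ is a closed convex set that we can handle directly, and $g$ satisfies Slater's condition. The choice $X=C$, $g\equiv-1$ covers every problem in [5]. The choice $X=E$ removes all projections onto $C$. Theorem 3.6 has three features.

1. The space need only be smooth and $p$-uniformly convex, and no weak continuity is assumed.
2. One choice of parameters gives an $\varepsilon$-solution in the strong sense (Definition 2.3) after $O(\varepsilon^{-p})$ evaluations of $A$ and $g$. Theorem 4.2 gives a matching lower bound in the spaces named in the abstract.
3. Another choice gives strong convergence, at the price of an arbitrarily slowly growing factor in this bound.

We know of no earlier dimension-free bound of exactly the order $\varepsilon^{-2}$ for this criterion with nonsmooth $g$, even for monotone mappings in Euclidean space.

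Our algorithm is not a variant of (1.2), although it also evaluates $A$ at most once per step and adapts to the Lipschitz constant. It uses several known devices: dual averaging [17], switching on the constraint [18], aggregation of cuts [19], space dilation [20], recursive regularization [21, 16] and shrinking projections [22]. As in [9], an inner procedure either approximates a solution or separates the current point from the solutions.

Recursive regularization works on about $\log(1/\varepsilon)$ shrinking balls, and treating all of them alike would cost logarithmic factors. We avoid this as follows. On each smaller ball we first solve the problem to a *looser* tolerance, keep the half-spaces found, and relax the constraint slightly. The rough solution is then both strictly feasible and nearly optimal, which makes the accurate computation on that ball cheap.

Section 2 collects the tools. Section 3 contains the method and its analysis, and Section 4 contains the lower bound.

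## 2. PRELIMINARIES

Throughout, $p\ge2$, $1/p+1/q=1$, and $\mathbb B(c,r)$ is the closed ball with center $c$ and radius $r$.

**Definition 2.1.** The space $E$ is *smooth* if its norm is Gâteaux differentiable away from $0$. It is *$p$-uniformly convex* if, for some $c>0$, we have $1-\|x+y\|/2\ge c\|x-y\|^p$ for all unit vectors $x,y$.

Such a space is reflexive. For $1<r<\infty$, the spaces $\ell_r$ and $L_r$ are smooth and $\max\{r,2\}$-uniformly convex. Let $J_p$ be the Gâteaux derivative of $\|\cdot\|^p/p$. It is norm-to-weak continuous, with $\langle x,J_px\rangle=\|x\|^p$ and $\|J_px\|=\|x\|^{p-1}$.

**Lemma 2.2.** [24] *If $E$ is smooth and $p$-uniformly convex, there is $\sigma\in(0,1]$ such that*
$$\tfrac1p\|y\|^p\ge\tfrac1p\|x\|^p+\langle y-x,J_px\rangle+\tfrac\sigma p\|y-x\|^p,\quad\forall x,y\in E.\tag{2.1}$$
*In particular, $\langle y-x,J_py-J_px\rangle\ge\frac{2\sigma}p\|y-x\|^p$.*

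For $f\in E^*$ we use the dilated norm
$$\|u\|_f=\big(\|u\|^p+|\langle u,f\rangle|^p\big)^{1/p},$$
and we denote the derivative of $\|\cdot\|_f^p/p$ by $J_f$. Then $\langle u,J_fu\rangle=\|u\|_f^p$ and $|\langle v,J_fu\rangle|\le\|v\|_f\|u\|_f^{p-1}$. Restricting (2.1) to a line through $0$ gives the same inequality for real numbers. Hence (2.1) also holds for $\|\cdot\|_f$ and $J_f$, with the same $\sigma$.

**Definition 2.3.** The mapping $A$ is *pseudo-monotone on $E$* if $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$ for all $x,y\in E$. For $C=\{x\in X:g(x)\le0\}$, a point $w\in X$ is an *$\varepsilon$-solution* if
$$g(w)\le\varepsilon\quad\text{and}\quad\langle w-z,Aw\rangle\le\varepsilon\big(\|z-w\|+\varepsilon\big),\quad\forall z\in C.$$

The $0$-solutions are the elements of $VI(C,A)$. On bounded sets, the second condition bounds the strong gap $\sup_{z\in C}\langle w-z,Aw\rangle$ by a multiple of $\varepsilon$.

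**Lemma 2.4.** [25] *If $P\subset E$ is the convex hull of a nonempty finite set and $B:P\to E^*$ is norm-to-weak continuous, then $VI(P,B)\ne\emptyset$.*

The next lemma is the usual estimate for dual averaging [17], in the form that we need.

**Lemma 2.5.** *Let $E$ be as in Lemma 2.2 and let $U\subset E$ be nonempty, closed and convex. Let $T\in\mathbb N$ and $\tau=\sigma^{1/p}(2T)^{-1/q}$. Suppose that $|\langle u,v_i\rangle|\le\|u\|_f$ for all $u\in E$ and all $i$, and put*
$$u_n=\operatorname*{argmin}_{u\in U}\Big\{\tfrac1p\|u\|_f^p+\tau\sum_{i<n}\langle u,v_i\rangle\Big\}.\tag{2.2}$$
*Then, for $1\le n\le T+1$ and $u\in U$,*
$$\tau\sum_{i<n}\langle u_i-u,v_i\rangle\le\begin{cases}\|u\|_f+\frac12,&\text{if }\|u_n\|_f\le1,\\[2pt] \langle u,J_fu_n\rangle-\frac14\|u_n\|_f^p,&\text{if }\|u_n\|_f>1.\end{cases}\tag{2.3}$$

*Proof.* The point $u_n$ minimizes $\Psi_n(u)=\frac1p\|u\|_f^p+\tau\sum_{i<n}\langle u-u_i,v_i\rangle$ over $U$. With $d=\|u_{n+1}-u_n\|_f$, inequality (2.1) and Young's inequality give
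$$\Psi_{n+1}(u_{n+1})-\Psi_n(u_n)\ge\tfrac\sigma pd^p-\tau d\ge-\tfrac1q\sigma^{1-q}\tau^q=-\tfrac1{2qT}.$$
Since $\Psi_1(u_1)\ge0$, we obtain $\Psi_n(u_n)\ge-1/(2q)$. The optimality condition is $\langle u-u_n,J_fu_n+\tau\sum_{i<n}v_i\rangle\ge0$. Therefore
$$\tau\sum_{i<n}\langle u_i-u,v_i\rangle\le\tfrac1p\|u_n\|_f^p-\Psi_n(u_n)+\langle u-u_n,J_fu_n\rangle\le\langle u,J_fu_n\rangle-\tfrac1q\|u_n\|_f^p+\tfrac1{2q}.$$
Both cases follow, because $1<q\le2$. $\square$

Adding a regularizer can destroy pseudo-monotonicity. The following lemma limits the damage.

**Lemma 2.6.** *Let $E$ be reflexive, and let $A$ be pseudo-monotone and $L$-Lipschitz continuous on $E$. Suppose that $e\ge0$, $\|y-x\|\le d$, $|b|\le ed$ and $\langle y-x,Ax\rangle\ge b$. Then, for every $\varepsilon>0$,*
$$\langle y-x,Ay\rangle\ge b-Ld^2\,\frac{3e+\varepsilon}{\|Ax\|+\varepsilon}.$$

*Proof.* If $\|Ax\|\le3e$, the fraction is at least $1$ and Lipschitz continuity suffices.

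Otherwise, choose a unit vector $v$ with $\langle v,Ax\rangle=\|Ax\|$. Put $s=b/\|Ax\|$ and $y'=y-sv$, so that $|s|\le d$. Since $\langle y'-x,Ax\rangle\ge0$, we have $\langle y'-x,Ay'\rangle\ge0$. Thus
$$\langle y-x,Ay\rangle=\langle y'-x,Ay'\rangle+\langle y'-x,Ay-Ay'\rangle+s\langle v,Ay-Ax\rangle+b\ge b-3L|s|d.$$
Finally, $3|s|\le3ed/\|Ax\|\le d(3e+\varepsilon)/(\|Ax\|+\varepsilon)$. $\square$

## 3. MAIN RESULT

Our standing assumptions are the following.

- **(A1)** $E$ is smooth and $p$-uniformly convex, and $C=\{x\in X:g(x)\le0\}$. The set $X\subset E$ is closed and convex. The function $g:E\to\mathbb R$ is convex and bounded on bounded sets.
- **(A2)** $A:E\to E^*$ is pseudo-monotone on $E$ and $L$-Lipschitz continuous, with $L>0$.
- **(A3)** There is $z_0\in X$ with $g(z_0)<0$.
- **(A4)** There is $z^*\in VI(C,A)$.

An *oracle call* is either one evaluation of $A$, or one evaluation of $g$ together with an arbitrary subgradient. The method knows $p$ and $\sigma$, but not $L$, $z_0$ or any bound on the data. It uses the constants
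$$M=2^{p+3},\qquad\theta=\frac1{48M},\qquad K=\frac{5Mp}\sigma\Big(\frac{16}{\theta^2}\Big)^p.$$

The computation is divided into *sweeps*. During a sweep, two numbers $\eta>0$ and $\lambda\in(0,1]$ are fixed, and we write $T(e)=\lceil(\eta/(\lambda e))^p\rceil$. All procedures in the sweep share and update a closed convex set $Y$ and a threshold $t\ge0$.

---

**Algorithm 1** $\mathrm{Stage}(B',c,\rho,\gamma,a,\beta,T)$

**Step 0:** Put $By=B'y+\gamma J_p((y-c)/\rho)$, $f=a/\beta$, $U=(Y-c)/\rho$, $\tau=\sigma^{1/p}(2T)^{-1/q}$, $F=\emptyset$ and $n=1$.

**Step 1:** Compute $u_n$ by (2.2). Put $y_n=c+\rho u_n$ and $W=\tau\gamma\sum_{i\in F}\alpha_i$.

**Step 2:** If $\|u_n\|_f>1$, stop: the stage *exits*. Otherwise, if $W\ge K$, go to Step 4. Otherwise, if $n=T+1$, stop: the stage *times out*.

**Step 3:** If $g(y_n)\le t$, *accept* $y_n$: add $n$ to $F$ and put
$$\alpha_n=\frac1{\beta+\|By_n-a\|},\qquad v_n=\alpha_nBy_n.$$
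If $g(y_n)>t$, put $v_n=\xi_n/\|\xi_n\|$ with $\xi_n\in\partial g(y_n)$. Increase $n$ by one and go to Step 1.

**Step 4:** The stage is *completed*. Put $\pi_i=\alpha_i/\sum_{l\in F}\alpha_l$ for $i\in F$, and replace $Y$ by
$$Y^+=\Big\{z\in Y:\sum_{i<n,\ i\notin F}\langle y_i-z,v_i\rangle\ge0\Big\}.$$
Return the operator $B$ and the *mean* $\bar c=\sum_{i\in F}\pi_iy_i$.

---

**Algorithm 2** $\mathrm{Refine}(B,c,r,\varepsilon)$

**Step 0:** Let $S$ be the largest integer with $16^S\varepsilon\le\eta$. Put $\rho_s=16^{-s}r$ and $\varepsilon_s=2^s\varepsilon$.

**Step 1:** Compute $(B_0,c_1)=\mathrm{Stage}(B,c,r,\varepsilon,0,\eta,T(\varepsilon))$.

**Step 2:** For $s=1,\dots,S$, compute $w=\mathrm{Refine}(B_{s-1},c_s,\theta\rho_s,\varepsilon_s)$, increase $t$ by $\delta_s=2^{-s}\varepsilon r/\eta$, and compute
$$(B_s,c_{s+1})=\mathrm{Stage}\big(B_{s-1},w,\rho_s,2^{-s}\varepsilon,Aw,4^{-s}\eta,T(\varepsilon_s)\big).$$

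**Step 3:** Run $\mathrm{Stage}(B_S,c_{S+1},\rho_{S+1},\varepsilon,0,\eta,T(\varepsilon))$ and return its mean.

If any stage exits or times out, the whole sweep ends at once.

---

**Algorithm 3** Subgradient half-space method

**Step 0:** Choose $x_0\in E$ and a nonincreasing sequence $\{\kappa_j\}\subset(0,1]$. Put $Q_0=E$, $k=0$, $j=1$ and $\lambda=1$.

**Step 1:** Put $\bar\varepsilon=2^{-j}$, $\eta=\|Ax_k\|+\bar\varepsilon$, $\bar r=\lambda\min\{\eta,\kappa_j\}$, $Y=X$ and $t=0$. Perform the sweep $\mathrm{Refine}(A,x_k,\bar r,\bar\varepsilon)$. Its first stage is called the *root*.

**Step 2:** Carry out the applicable case and go to Step 1.

(a) If the sweep returns a point, output it as $w_j$ and increase $j$ by one.

(b) If the root exits at $u_n$, use its data to form
$$\varphi=J_pu_n+\tau\gamma\sum_{i\in F}\alpha_iJ_pu_i,\qquad H_k=\Big\{z\in E:\langle z-x_k,\varphi\rangle\ge\tfrac14\bar r\|u_n\|^p\Big\}.$$
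Put $Q_{k+1}=Q_k\cap H_k$, let $x_{k+1}$ be the point of $Q_{k+1}$ nearest to $x_0$, and increase $k$ by one.

(c) In every other case, replace $\lambda$ by $\lambda/2$.

---

The stages in Steps 1 and 3 of Algorithm 2 are called *plain*, and those in Step 2 are called *dilated*. The *parent* of a stage is the stage that produced its input operator $B'$. The *domain* of a stage is $\mathbb B(c,2\rho)$, and $\gamma$ is its *strength*. The argument $\varepsilon$ of a call of Algorithm 2 is its *tolerance*.

Every tolerance lies in $[\bar\varepsilon,\eta]$ and at least doubles in a recursive call, so the recursion is finite. In a dilated stage,
$$\gamma\le\varepsilon\le\varepsilon_s\le\beta,\tag{3.1}$$
because $16^s\varepsilon\le\eta$. In a plain stage, $\gamma=\varepsilon\le\eta=\beta$. Each step therefore increases $W$ by at most $\tau\le1$, and $W\le K+1$ at all times.

We have $\xi_n\ne0$ by (A3). Also $|\langle u,By\rangle|\le(\beta+\|By-a\|)\|u\|_f$, so Lemma 2.5 applies to every stage. For a completed stage, multiplying (2.3) by $\rho$ gives
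$$\sum_{i\in F}\pi_i\langle y_i-z,By_i\rangle\le\frac\gamma K\big(\|z-c\|_f+\rho\big),\quad\forall z\in Y^+.\tag{3.2}$$

**Lemma 3.1.** *Assume (A1)–(A4). In every sweep the following statements hold.*

(i) *The set $Y$ never grows, and the set $D=\{z\in Y:g(z)\le t\}$ never shrinks. Hence $D$ contains $C$ and all accepted points and means produced so far.*

(ii) *Let a stage with parameters $\tilde c,\tilde\rho,\tilde\gamma$ have a parent with parameters $c,\rho,\gamma$ and mean $\bar c$. Then*
$$\theta\rho/16\le\tilde\rho\le\rho/16,\qquad\tilde\gamma\ge\gamma/2,\qquad\|\tilde c-\bar c\|\le2\theta\tilde\rho,$$
*and its domain lies in that of the parent. A call $\mathrm{Refine}(B,c,r,\varepsilon)$ can only return a point of $\mathbb B(c,2r)$.*

(iii) *A stage run directly by a call with tolerance $\varepsilon$ satisfies $\varepsilon\rho\le\lambda\eta\gamma$, and $\|By-Ay\|\le M\varepsilon/2$ on its domain.*

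*Proof.* (i) If $z\in D$ and $g(y_i)>t$, then $\langle y_i-z,\xi_i\rangle\ge g(y_i)-g(z)>0$. So the replacement of $Y$ by $Y^+$ leaves $D$ unchanged. Raising $t$ can only enlarge $D$, and initially $D=C$.

(ii) The bounds on $\tilde\rho$ and $\tilde\gamma$ can be read off Algorithm 2. For the rest, use induction in the order of execution. A plain stage has $\tilde c=\bar c$. The center of a dilated stage is returned by a call with center $\bar c$ and radius $\theta\tilde\rho$. By induction, all domains in that call lie in $\mathbb B(\bar c,2\theta\tilde\rho)$, which gives the third inequality. Since $\|\bar c-c\|\le\rho$, we get $\|\tilde c-c\|+2\tilde\rho\le\rho+(2\theta+2)\rho/16\le2\rho$.

(iii) Every call has $r\le\bar r\le\lambda\eta$, and its stages have $\rho/\gamma\le r/\varepsilon$. This proves the first claim.

The operator $B-A$ is the sum of the regularizers of the stage and its ancestors. We claim that a call with tolerance $\varepsilon$ inherits regularizers of total strength at most $2\varepsilon$. This is clear for the outermost call. If it holds for a call, then its $s$-th recursive call inherits at most $2\varepsilon+\varepsilon\sum_{i\ge0}2^{-i}=4\varepsilon\le2\varepsilon_s$, which proves the claim.

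The total strength in any stage of the call is thus at most $5\varepsilon$. By (ii), a regularizer of strength $\gamma'$ has norm at most $2^{p-1}\gamma'$ on the domain. Finally, $5\cdot2^{p-1}\le M/2$. $\square$

**Lemma 3.2.** *Assume (A1)–(A4). A call $\mathrm{Refine}(B,c,r,\varepsilon)$ makes at most $24(\eta/(\lambda\varepsilon))^p$ oracle calls and raises $t$ by at most $2\varepsilon r/\eta$. If it returns $w$, then for all $z$ in the resulting set $Y$,*
$$\langle w-z,Aw\rangle\le\big(\tfrac M2+1+2L\lambda\big)\,\varepsilon\,\big(\|z-w\|+\min\{r,2\varepsilon\}\big).\tag{3.3}$$

*Proof.* A stage with budget $T(e)$ makes at most $2T(e)+1\le6(\eta/(\lambda e))^p$ calls. The extra call is the evaluation of $Aw$, or of $Ax_k$ for the root. By induction over the recursion, the total number of calls is at most
$$\Big(12+(24+6)\sum_{s\ge1}2^{-ps}\Big)\Big(\frac\eta{\lambda\varepsilon}\Big)^p\le24\Big(\frac\eta{\lambda\varepsilon}\Big)^p.$$
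In the same way, $t$ increases by at most
$$\sum_{s\ge1}\Big(\delta_s+\frac{2\varepsilon_s\theta\rho_s}\eta\Big)=\Big(1+\frac{2\theta}7\Big)\frac{\varepsilon r}\eta\le\frac{2\varepsilon r}\eta.$$

The last stage is plain. It has center $c'=c_{S+1}$ and radius $\rho=\rho_{S+1}\le r\varepsilon/\eta\le\lambda\varepsilon$. Its accepted points satisfy $\|Aw-By_i\|\le2L\rho+M\varepsilon/2$. By (3.2),
$$\langle w-z,Aw\rangle=\sum_{i\in F}\pi_i\langle y_i-z,Aw\rangle\le\Big(\frac\varepsilon K+2L\rho+\frac{M\varepsilon}2\Big)\big(\|z-c'\|+\rho\big).$$
Now use $\|z-c'\|\le\|z-w\|+\rho$ and $2\rho\le\min\{r,2\varepsilon\}$. $\square$

**Lemma 3.3.** *Assume (A1)–(A4). Then $VI(C,A)\subset Q_k$ and $\|x_k-x_0\|\le\|z^*-x_0\|$ for every $k$ reached by Algorithm 3. The sequence $\{x_k\}$ is finite or strongly convergent. If $\bar r_k$ is the radius of the sweep that produces $H_k$, then*
$$\sum_k\bar r_k^{\,p}\le\sigma^{-1}(4K+8)^p\|z^*-x_0\|^p.\tag{3.4}$$

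*Proof.* Suppose that the root exits. Let $z\in VI(C,A)$ and $u=(z-x_k)/\bar r$. The accepted points of the root lie in $C$, so pseudo-monotonicity gives $\langle u_i-u,Ay_i\rangle\ge0$ for $i\in F$. For $i\notin F$ we have $\langle u_i-u,v_i\rangle\ge0$. Since $\langle u_i,J_pu_i\rangle\ge0$, inequality (2.3) gives
$$-\tau\gamma\sum_{i\in F}\alpha_i\langle u,J_pu_i\rangle\le\langle u,J_pu_n\rangle-\tfrac14\|u_n\|^p.$$
This says that $z\in H_k$, and the first two assertions follow.

We have $\|\varphi\|\le\|u_n\|^{p-1}+K+1\le(K+2)\|u_n\|^p$. As $x_{k+1}\in H_k$, this yields
$$\|x_{k+1}-x_k\|\ge\bar r_k/(4K+8).$$
For $l>k$ we have $x_l\in Q_k$, so $\langle x_l-x_k,J_p(x_k-x_0)\rangle\ge0$. By (2.1),
$$\sigma\|x_l-x_k\|^p\le\|x_l-x_0\|^p-\|x_k-x_0\|^p.$$
The numbers $\|x_k-x_0\|$ are therefore nondecreasing, and they are bounded. Hence $\{x_k\}$, if infinite, is a Cauchy sequence. Summing the inequalities with $l=k+1$ gives (3.4). $\square$

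**Lemma 3.4.** *Assume (A1)–(A4), and let $\lambda\le\lambda_1:=1/(1024MKL)$ in a sweep. Then no stage other than the root exits.*

*Proof.* Put $\zeta=64ML\lambda\le1/(16K)$. We first establish estimates valid for every stage of the sweep.

On the domain of the root, $\|Ax-Ax_k\|\le2L\lambda\eta\le\eta/2$. Hence
$$\|Ax\|+\bar\varepsilon\ge\eta/2\quad\text{and}\quad\|Ax\|\le3\eta/2\tag{3.5}$$
on all domains. Moreover,
$$\|By-a\|\le M\beta\quad\text{on the domain of each stage}.\tag{3.6}$$
For a plain stage, this follows from (3.5) and Lemma 3.1(iii). For a dilated stage, the left side is at most $2L\rho_s+M\varepsilon/2$, where $2L\rho_s\le2L\lambda16^{-s}\eta\le\beta$ and $\varepsilon\le\beta$.

For a dilated stage, (3.3) applied to the preceding recursive call gives
$$\langle c-z,a\rangle\le M\varepsilon_s\big(\|z-c\|+\theta\rho\big),\quad\forall z\in Y.\tag{3.7}$$

Next, let $x,y$ lie in the domain of a stage run by a call with tolerance $\varepsilon$. We claim that
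$$\langle y-x,Bx\rangle\ge0\ \Longrightarrow\ \langle y-x,By\rangle\ge\gamma\rho\Big(\frac{2\sigma}p\,\frac{\|y-x\|^p}{\rho^p}-\zeta\Big).\tag{3.8}$$
Write $R=B-A$ and apply Lemma 2.6 with $b=-\langle y-x,Rx\rangle$, $d=4\rho$, $e=M\varepsilon/2$ and the number $\bar\varepsilon\le\varepsilon$. By (3.5) and Lemma 3.1(iii), the error term is at most $64ML\rho^2\varepsilon/\eta\le\zeta\gamma\rho$. Thus
$$\langle y-x,By\rangle\ge\langle y-x,Ry-Rx\rangle-\zeta\gamma\rho.$$
All terms of $R$ are monotone. Applying Lemma 2.2 to the newest term proves (3.8).

Finally, every completed stage satisfies
$$\sum_{i\in F}\pi_i\langle y_i-z,By_i\rangle\le\frac{5M}K\gamma\rho,\quad\forall z\in Y^+\cap\mathbb B(c,2\rho).\tag{3.9}$$
For a plain stage this is immediate from (3.2). For a dilated stage, put $h=\langle z-c,a\rangle/\beta$. By (3.1) and (3.7), $h\ge-3M\rho$. If $h\le4M\rho$, then $\|z-c\|_f\le(2+4M)\rho$ and (3.2) applies. If $h>4M\rho$, then $\|u_i\|_f\le1$ and (3.6) give
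$$\langle y_i-z,By_i\rangle\le\beta\rho-\beta h+3M\beta\rho\le0,\quad\forall i\in F.$$
This proves (3.9).

Now suppose that a stage with data $\tilde B,\tilde c,\tilde\rho,\tilde\gamma$ exits, and that its parent has data $B,c,\rho,\gamma,\bar c$. Let $P$ be the convex hull of $\tilde c$ and the accepted points of both stages. By Lemma 3.1, $P$ lies in the current set $D$, in the parent's set $Y^+$, and in the parent's domain. By Lemma 2.4, we can choose $x\in VI(P,B)$ and $\tilde x\in VI(P,\tilde B)$.

Apply (3.8) to the parent's accepted points and (3.9) to $z=x$. By convexity of $\|\cdot\|^p$,
$$\frac{2\sigma}p\,\frac{\|\bar c-x\|^p}{\rho^p}\le\zeta+\frac{5M}K\le\frac{10M}K=\frac{2\sigma}p\Big(\frac{\theta^2}{16}\Big)^p.$$
Hence $\|\bar c-x\|\le\theta\tilde\rho$, and so $\|x-\tilde c\|\le3\theta\tilde\rho$.

Put $u=(\tilde x-\tilde c)/\tilde\rho$. From $\langle x-\tilde x,\tilde B\tilde x\rangle\ge0$ and (3.8) we get
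$$\tilde\gamma\langle\tilde x-x,J_pu\rangle\le\langle x-\tilde x,B\tilde x\rangle\le\zeta\gamma\rho.$$
Consequently,
$$\|u\|^{p-1}\big(\|u\|-3\theta\big)\le\frac{\zeta\gamma\rho}{\tilde\gamma\tilde\rho}\le\frac{32\zeta}\theta\le\frac2{K\theta}\le\theta^p,$$
which forces $\|u\|\le4\theta$.

From here on, $a,\beta,f,\tau,W,u_i,v_i,y_i$ refer to the exiting stage. We claim that $\|u\|_f\le1/8$. This is clear if the stage is plain. If it is dilated, then (3.1) and (3.7) give $\langle u,a\rangle\ge-5M\theta\beta$. Since $\tilde c\in P$, we also have $\langle u,\tilde B\tilde x\rangle\le0$, and (3.6) gives $\langle u,a\rangle\le4M\theta\beta$. Thus $\|u\|_f\le4\theta+5M\theta\le6M\theta=1/8$.

For this $u$, the right side of (2.3) is at most $-1/8$. We bound the left side from below. The non-accepted points contribute nonnegative terms, because $\tilde x\in D$. The point $\tilde x$ lies in the domain of the exiting stage, so (3.8) gives $\langle u_i-u,\tilde By_i\rangle\ge-\zeta\tilde\gamma$ at its accepted points. The left side is therefore at least
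$$-\zeta W\ge-\zeta(K+1)>-1/8,$$
a contradiction. $\square$

By Lemmas 3.1 and 3.3, all domains lie in $\Omega=\mathbb B(x_0,\|z^*-x_0\|+2)$. Let $G\ge1$ bound the norms of the subgradients of $g$ on $\Omega$, and put $\Delta=\sup_{y\in\Omega}\|y-z_0\|$.

**Lemma 3.5.** *Assume (A1)–(A4). There is $\lambda_*\in(0,1]$, depending only on $p,\sigma,L,G,\Delta$ and $g(z_0)$, such that case (c) of Algorithm 3 does not occur when $\lambda\le\lambda_*$. In particular, $\lambda\ge\lambda_*/2$ throughout.*

*Proof.* Let $\lambda\le\lambda_1$. By Lemma 3.4, it remains to exclude time-outs. Suppose that a stage with budget $T=T(e)$ times out. Then $W<K$. By (3.6), $\alpha_i\ge1/((M+1)\beta)$, and so $\tau|F|\le K(M+1)\beta/\gamma$.

Suppose that $z\in Y$, $\mu>0$ and $b\ge0$ satisfy
$$\langle y_i-z,v_i\rangle\ge\mu\quad(i\notin F),\qquad\langle y_i-z,By_i\rangle\ge-b\quad(i\in F).$$
Then (2.3) gives $\tau(T-|F|)\mu\le Kb/\gamma+\|z-c\|_f+\rho$. Hence
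$$\tau T\le\frac{K(M+1)\beta}\gamma+\frac1\mu\Big(\frac{Kb}\gamma+\|z-c\|_f+\rho\Big).\tag{3.10}$$

For a plain stage, $\gamma=e\le\eta=\beta$. Take $z=z_0$, $\mu=|g(z_0)|/G$ and $b=M\eta\Delta$. Then (3.10) yields
$$\tau T\le\Big(K(M+1)+\frac{G(KM\Delta+\Delta+1)}{|g(z_0)|}\Big)\frac\eta e.$$

For a dilated stage, $e=\varepsilon_s$ and $\rho=\rho_s$. Take $z=c$. This point belonged to $D$ before $t$ was raised, so $g(c)\le t-\delta_s$ and we may take $\mu=\delta_s/G$. By (3.7), $\langle y_i-c,Ac\rangle\ge-2Me\rho$. Lemma 2.6 and (3.5) then give
$$\langle y_i-c,Ay_i\rangle\ge-2Me\rho-14ML\lambda e\rho\ge-3Me\rho.$$
By Lemma 3.1(iii), we may take $b=4Me\rho$. The parameters of Algorithm 2 satisfy
$$\frac\beta\gamma=\frac\eta e,\qquad\frac e\gamma=4^s,\qquad\frac{4^s\rho_s}{\delta_s}=\frac\eta e.$$
Thus (3.10) yields $\tau T\le\big(K(M+1)+G(4KM+1)\big)\eta/e$.

In both cases $\tau T\le c_0\eta/e$, where $c_0$ depends only on the quantities listed. On the other hand,
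$$\tau T=2^{-1/q}(\sigma T)^{1/p}\ge\frac{\sigma^{1/p}\eta}{2\lambda e}.$$
So $\lambda_*=\min\{1,\lambda_1,\sigma^{1/p}/(4c_0)\}$ has the required property. $\square$

**Theorem 3.6.** *Assume (A1)–(A4). Then Algorithm 3 produces an infinite sequence $\{w_j\}$ with the following properties.*

(i) *The point $w_j$ is an $\varepsilon$-solution with $\varepsilon=(M+2L)2^{-j}$.*

(ii) *The point $w_j$ is obtained after at most $c_*(2^j/\kappa_j)^p$ oracle calls in total. The constant $c_*$ depends only on $p$, $\sigma$ and upper bounds for $L$, $G$, $\|Ax_0\|$, $\|z^*-x_0\|$, $\|z_0-x_0\|$ and $1/|g(z_0)|$. In particular, the choice $\kappa_j\equiv1$ gives an $\varepsilon$-solution in $O(\varepsilon^{-p})$ oracle calls.*

(iii) *If $\kappa_j\to0$, however slowly, then $\{w_j\}$ converges strongly to an element of $VI(C,A)$.*

*Proof.* Put $\underline\lambda=\lambda_*/2$. By Lemma 3.5, case (c) occurs at most $\log_2(1/\underline\lambda)$ times. While $j$ is fixed, $\bar r\ge\underline\lambda\min\{2^{-j},\kappa_j\}$. By (3.4), case (b) occurs only finitely often for this $j$. Hence every $w_j$ is produced.

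(i) By Lemmas 3.1(i) and 3.2, we have $w_j\in X$ and $g(w_j)\le2\bar\varepsilon\bar r/\eta\le2\bar\varepsilon$. Since $C\subset Y$ and $\lambda\le1$, inequality (3.3) gives the second condition of Definition 2.3.

(ii) Lemma 3.3 gives $\eta\le\Gamma:=1+\|Ax_0\|+L\|z^*-x_0\|$. By Lemma 3.2, the sweeps of types (a) and (c) with index at most $j$ cost at most
$$24\Big(\frac\Gamma{\underline\lambda}\Big)^p\Big(\sum_{i\le j}2^{ip}+2^{jp}\log_2\frac1{\underline\lambda}\Big)=O(2^{jp}).$$

A sweep of type (b) consists of the root alone. If its index is $i\le j$, then
$$\eta\le\frac{\Gamma\min\{\eta,\kappa_i\}}{\kappa_i}=\frac{\Gamma\bar r}{\lambda\kappa_i}.$$
Its cost is therefore at most
$$6\Big(\frac{2^i\eta}\lambda\Big)^p\le6\Big(\frac\Gamma{\underline\lambda^2}\Big)^p\Big(\frac{2^j}{\kappa_j}\Big)^p\bar r^{\,p}.$$
Summing these costs with (3.4) proves (ii).

(iii) Let $x^*$ be the limit of $\{x_k\}$, or its last term if it is finite. Let $x_{k(j)}$ be the center of the sweep that returns $w_j$. Then $x_{k(j)}\to x^*$, and Lemma 3.1(ii) gives $\|w_j-x_{k(j)}\|\le2\kappa_j\to0$. Hence $w_j\to x^*$. Since $X$ is closed and $A$ and $g$ are continuous, passing to the limit in (i) shows that $x^*\in VI(C,A)$. $\square$

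Taking $X=C$ and $g\equiv-1$ gives the direct counterpart of [5, Theorem 3.5].

**Corollary 3.7.** *Let $C$ be a closed convex subset of a smooth $p$-uniformly convex space $E$. Let $A$ be pseudo-monotone and Lipschitz continuous on $E$, with $VI(C,A)\ne\emptyset$. If $\kappa_j\to0$, then the points $w_j$ lie in $C$, converge strongly to a solution, and satisfy the bounds of Theorem 3.6.*

**Remark 3.8.** In Corollary 3.7, the subproblem (2.2) is a minimization over $C$ with a recentered, possibly dilated norm. In general it differs from the operator $\Pi_C$ in (1.2). When $X=E$, every subproblem is posed over finitely many explicit half-spaces. Theorem 3.6 counts oracle calls, and does not bound the arithmetic cost of these subproblems.

## 4. WORST-CASE EXAMPLES

The constant $K$ is very large, so the method as stated is of theoretical interest, and we report no numerical tests. We examine its efficiency through a worst-case family instead, adapted from the resisting oracle of Nemirovski and Yudin [23].

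**Example 4.1.** Let $E$ be either a smooth infinite-dimensional 2-uniformly convex space with $p=2$, or one of $\ell_p$ and $L_p[0,1]$ with $p\ge2$. For every $n$ there are $e_0,\dots,e_n\in E$ such that, for all scalars $b_i$,
$$\max_i|b_i|\le\Big\|\sum_ib_ie_i\Big\|\le2\Big(\sum_i|b_i|^p\Big)^{1/p}.$$
In the first case this follows from Dvoretzky's theorem [26]: every infinite-dimensional Banach space has 2-Euclidean subspaces of every finite dimension. In the second case, take disjointly supported unit vectors. Extend the coordinate functionals to $f_0,\dots,f_n\in E^*$ of norm at most one.

Given a permutation $(m_i)$ of $\{1,\dots,n\}$ and signs $s_i$, put $X=E$, $x_0=0$, $A\equiv f_0$ and
$$g(x)=\max\Big\{\|x\|-2,\ \max_{1\le i\le n}\langle x,s_if_{m_i}-f_0\rangle\Big\}.\tag{4.1}$$
The oracle returns the gradient of the first maximal term, in the order displayed.

The function $g$ is 2-Lipschitz. The point $z_0=e_0/2$ satisfies $\|z_0\|\le1$ and $g(z_0)=-1/2$. The set $C\subset\mathbb B(0,2)$ is weakly compact, so a solution exists. Hence (A1)–(A4) hold with $L=1$, and the constant $c_*$ of Theorem 3.6 can be chosen uniformly over the whole family, independently of $n$.

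**Theorem 4.2.** *Let $E$ be as in Example 4.1, and let $7\varepsilon<(n+1)^{-1/p}$. Every deterministic method that makes fewer than $n$ oracle calls fails to return an $\varepsilon$-solution for some problem of the form (4.1).*

*Proof.* Calls to $A$ carry no information about $g$. We may assume that the method queries $g$ at $y_1,\dots,y_{n-1}$ and returns $y_n$.

When $y_i$ is presented, choose among the unused indices an $m_i$ that maximizes $|\langle y_i,f_m\rangle|$. Choose $s_i$ so that $s_i\langle y_i,f_{m_i}\rangle\ge0$. At $y_i$, no later affine term of (4.1) exceeds the $i$-th one. The oracle's answer is thus determined by the choices already made, and the construction is consistent.

The point $z=-(n+1)^{-1/p}\big(e_0+\sum_is_ie_{m_i}\big)$ belongs to $C$. Suppose that $y_n$ is an $\varepsilon$-solution. Then $g(y_n)\le\varepsilon<1$ gives $\|y_n\|\le3$ and $\langle y_n,f_0\rangle\ge-\varepsilon$. Therefore
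$$(n+1)^{-1/p}-\varepsilon\le\langle y_n-z,f_0\rangle\le\varepsilon\big(\|y_n-z\|+\varepsilon\big)\le6\varepsilon,$$
which contradicts the choice of $\varepsilon$. $\square$

## 5. CONCLUSION

We considered solvable problems with a Slater constraint and a mapping that is pseudo-monotone and Lipschitz continuous on a smooth $p$-uniformly convex space. For these problems, $O(\varepsilon^{-p})$ operator values and constraint subgradients suffice to find an $\varepsilon$-solution. For deterministic methods, this order is exact in the spaces of Example 4.1, which include all infinite-dimensional spaces treated in [5].

Strong convergence holds without weak continuity of the duality mapping, and it costs only an arbitrarily slowly growing factor. We have not determined whether a single sequence can converge strongly and attain the bound $O(\varepsilon^{-p})$ with no such factor.
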